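\documentclass{article}

\usepackage{a4wide}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Sa}{\mathcal{S}_\alpha}
\newcommand{\Pa}{\mathcal{P}_\alpha}
\newcommand{\fu}{\mathsf{u}}
\newcommand{\fv}{\tilde{\mathsf{u}}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Observability with Finitely Many Sensors for Semilinear Caputo
Diffusion Equations of Irrational Order: Small and Generic Initial States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether finitely many pointwise or zonal sensors determine the
initial state, and hence the initial gradient, of a semilinear sub-diffusion
equation. The Caputo order is irrational, the nonlinearity is analytic, and
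the initial states lie in the basin of attraction of a linearly stable zero
equilibrium. We prove that sensors which are strategic for the linearized
system distinguish every small nonzero state from all other states of the
basin, on any time interval. The same holds for an open dense subset of the
component of the basin containing zero. This component is the whole state
space when the nonlinearity is dissipative. If the nonlinearity is confined
to a subregion, the generic conclusion only requires sensors that are
strategic for that subregion and detect the first eigenfunction. The
classical rank condition may then fail. For strategic pointwise sensors and
the same small or generic states, a space-independent nonlinearity is
determined together with the state. The proofs follow a singularity of the
Laplace transform of the solution through the sheets of the Riemann surface
of the logarithm.
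\end{abstract}

% -----------------------------------------

\section{Introduction}

Observability, which goes back to Kalman \cite{kalman}, asks whether the
output of a system determines its initial state. For a distributed parameter
system the state is a function, while the output usually comes from a few
sensors. For linear diffusion the answer is classical. The sensors determine
the state, and are called strategic, exactly when a rank condition holds on
each eigenspace \cite{eljai}. In particular, their number cannot be smaller
than any eigenvalue multiplicity. Regional observability \cite{simon} and
regional gradient observability \cite{zerrik} were introduced in order to
keep partial information when this condition fails.

These notions were carried over to time-fractional diffusion by Ge, Chen and
Kou \cite{ge} for the Riemann--Liouville derivative, and by Zguaid, El Alaoui
and Torres \cite{source} for the Caputo derivative. The conclusion of
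\cite{source} leaves two matters open: the passage to semilinear systems, and
the obstacle created by multiplicities.

Semilinear systems are considered in \cite{semi1,semi2}, where the state is
sought as a fixed point by inverting the linear observation operator. With
finitely many sensors, this inverse is unbounded in the usual norms. Hence,
even for small states, observability does not follow from that of the
linearization by the inverse function theorem. The semilinear backward
problem of \cite{wu} uses data on the whole domain, while the recent
two-point result of \cite{cheng} concerns a linear equation. For integer
order there is another tool: the difference of two solutions tending to the
same equilibrium aligns with an eigenfunction, as in the work of Foias and
Saut \cite{foias}. This mechanism disappears for an order $\alpha<1$, because
all modes decay at the same rate $t^{-\alpha}$. We know of no earlier
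uniqueness theorem for the initial state of a semilinear sub-diffusion
equation that asks no more of a finite family of sensors than being
strategic.

Here we prove such a theorem. We assume that $\alpha$ is irrational, that the
nonlinearity is analytic, and that the states lie in the basin of a linearly
stable zero equilibrium. Every small nonzero state, and a generic state of
the component of the basin containing zero, is then distinguished from all
other states of the basin (Theorem~\ref{th.main}). The nonlinearity can also
\emph{create} observability. If it acts only in a subregion $\omega$, then
$\omega$-strategic sensors that detect the first eigenfunction determine such
a generic state in the \emph{whole} domain. Finally, with strategic pointwise
sensors, a space-independent nonlinearity need not be known in advance
(Theorem~\ref{th.joint}).

The idea is the following. We continue the Laplace transform of the solution
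around the origin until it meets a singularity, whose direction is an
eigenfunction with some eigenvalue $\lambda$. The nonlinearity copies this
singularity to all later sheets, multiplied by a function that depends on the
state. The sensors see the $l$-th copy through the resolvent at
$\lambda e^{2\pi i\alpha l}$, and these points are dense in a circle.

The closest earlier method is that of Janno \cite{janno} (see also
\cite{jannokian}), who uses infinitely many branches of the Laplace transform
for irrational orders. His equation is linear and his source vanishes after a
finite time, so that its transform is entire. In our problem the source never
stops, and its singularities carry the information. We also borrow the
treatment of convolution equations and of Stokes jumps from Borel summation
and \'Ecalle's resurgence theory \cite{costin,sauzin}, a quasi-analyticity
argument from Ilyashenko \cite{ilyashenko}, and the classical device of
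P\'olya peaks.

Section~\ref{sec:2} sets up the problem, and Section~\ref{sec:3} shows that
some condition on the sensors is needed. The Laplace transform is continued
in Section~\ref{sec:4}, and its first singularity is found in
Section~\ref{sec:5}. The main theorems are proved in Section~\ref{sec:6} and
applied to zonal and pointwise sensors in Section~\ref{sec:7}. Section~\ref{sec:8}
lists the questions that remain.

% -----------------------------------------

\section{Problem Statement and Strategic Sensors}
\label{sec:2}

Let $\Omega\subset\mathbb{R}^n$, $n\geq1$, be a bounded Lipschitz domain, and
let $\omega\subset\Omega$ be open. The choice $\omega=\Omega$ is allowed.
Consider, with Dirichlet boundary conditions, the operator
$$
Ag=-\sum_{k,l=1}^n\partial_{x_k}\left(a_{k,l}\,\partial_{x_l}g\right)+a_0g .
$$
The matrix $(a_{k,l})$ is real, symmetric, uniformly elliptic and of class
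$C^1(\overline\Omega)$, and $a_0\in C(\overline\Omega)$ is real. The sign of
$A$ is opposite to that in \cite{source}. We denote by
$\lambda_1<\lambda_2<\cdots$ the distinct eigenvalues, by $\Pi_k$ the
spectral projections, and by $\varphi_1$ an eigenfunction of the simple
eigenvalue $\lambda_1$. We study the system
\begin{equation}
\label{sys}
\left\{\begin{array}{ll}
{}^{C}\mathcal{D}_{0^+}^{\alpha}u+Au=f(x,u), & x\in\Omega,\ t>0,\\
u=0, & x\in\partial\Omega,\ t>0,\\
u(\cdot,0)=u_0, & x\in\Omega,
\end{array}\right.
\end{equation}
where ${}^{C}\mathcal{D}_{0^+}^{\alpha}$ is the Caputo derivative. Two
hypotheses are in force throughout the paper:
\begin{enumerate}
\item[$(\mathcal{H}_1)$] $\alpha\in\,]0,1[$ is irrational and $\lambda_1>0$;
\item[$(\mathcal{H}_2)$] $y\mapsto f(\cdot,y)$ is real analytic from
$\mathbb{R}$ to $C(\overline\Omega;\mathbb{R})$ and not identically zero,
$f(x,0)=\partial_yf(x,0)=0$, and $f(x,\cdot)=0$ for
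$x\in\Omega\setminus\omega$.
\end{enumerate}
A linear part of the reaction is included in $a_0$. We write $f(u)$ and
$f'(u)$ for $f(\cdot,u)$ and $\partial_yf(\cdot,u)$.

Let $X$ be the space of complex continuous functions on $\overline\Omega$
that vanish on $\partial\Omega$, with the supremum norm $\|\cdot\|$. The
letters $K$ and $c$ denote positive constants, and $a\lesssim b$ means
$a\leq Kb$. We use two standard facts.
\begin{enumerate}
\item[$(\mathcal{P}_1)$] The operator $-A$ generates a holomorphic
$C_0$-semigroup on $X$ and has compact resolvent. For some $\nu\geq1$,
$$
\|(w+A)^{-1}\|\leq K\eta^{-\nu}(1+|w|)^{-1},\qquad
|\arg w|\leq\pi-\eta,\quad 0<\eta<\pi .
$$
See \cite{arendt} for the generation. The estimate follows by integrating the
complex-time Gaussian bounds of \cite[Chapters~6 and~7]{ouhabaz}.
\item[$(\mathcal{P}_2)$] An eigenfunction cannot vanish on a nonempty open
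subset of $\Omega$ \cite[Section~17.2]{hormander}.
\end{enumerate}
We fix any $\gamma\in\,]0,1[$. The state space $Y$ consists of the real
elements of the domain of $A^\gamma$ in $X$, with $\|g\|_Y=\|A^\gamma g\|$.
By the moment inequality, on each ray other than the negative axis,
\begin{equation}
\label{moment}
\|A^\sigma(w+A)^{-1}\|\lesssim(1+|w|)^{\sigma-1},\qquad 0\leq\sigma\leq1 .
\end{equation}

Put $R(s)=(s^\alpha+A)^{-1}$, with $s$ on the Riemann surface of the
logarithm. Let $\Sa$ and $\Pa$ be the inverse Laplace transforms of
$s^{\alpha-1}R(s)$ and $R(s)$. They are holomorphic for
$|\arg t|<\pi/\alpha-\pi/2$. Rotating the inversion contour, and using
$R(s)-A^{-1}=O(|s|^\alpha)$, one gets on closed subsectors
\begin{equation}
\label{kernels}
\|\Sa(t)\|\lesssim(1+|t|)^{-\alpha},\qquad
\|\Pa(t)\|\lesssim|t|^{\alpha-1}(1+|t|)^{-2\alpha}.
\end{equation}
A solution of \eqref{sys} is a continuous $X$-valued solution of
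$u=\Sa u_0+\Pa*f(u)$. It exists locally and is unique. The \emph{basin}
$\mathcal{B}$ is the set of $u_0\in Y$ whose solution is global and satisfies
$\|u(t)\|\to0$. It is open (Lemma~\ref{lem.time}), and we denote by
$\mathcal{B}_0$ its connected component containing $0$.

\begin{remark}
\label{rk.diss}
If $f$ is dissipative, that is, $yf(x,y)\leq0$, then $\mathcal{B}_0=Y$.
Indeed, on a compact time interval, $f(u)=-Vu$ with $0\leq V\leq K$. Rewrite
the equation with the operator $A+K$ and the source $(K-V)u$. The
corresponding kernels are positive by subordination \cite{bajlekova}, so
Picard iteration gives $|u(t)|\leq\Sa(t)|u_0|$.
\end{remark}

The output is
\begin{equation}
\label{out}
z(t)=Cu(t)\in\mathbb{R}^p ,
\end{equation}
where each of the $p$ components of $C$ is integration against a finite real
measure on $\Omega$. This covers pointwise, zonal and filament sensors.

\begin{definition}
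The sensors are $\omega$-strategic if the only $g\in X$ that vanishes outside
$\omega$ and satisfies $C\Sa(t)g=0$ for all $t>0$ is $g=0$. They are
strategic if they are $\Omega$-strategic.
\end{definition}

This condition involves only the linear system. It is the approximate
$\omega$-observability recalled in \cite{source}, tested on continuous
functions. The identity $C\Sa(\cdot)g=0$ is equivalent to
$C(w+A)^{-1}g\equiv0$, and implies $C\Pi_kg=0$ for all $k$. Thus the sensors
are strategic exactly when $C$ is injective on every eigenspace.

\begin{definition}
A state $u_0\in\mathcal{B}$ is observable if no other state of $\mathcal{B}$
has the same output \eqref{out} on a nonempty open interval of positive
times.
\end{definition}

The output of an observable state determines, in particular, $\nabla u_0$ in
every subregion.

% -----------------------------------------

\section{A Counterexample}
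\label{sec:3}

Take $\Omega=]0,1[$, $A=-\partial_x^2$ and $z(t)=u(1/5,t)$. This sensor, and
the subregion below, are those of the first simulation in \cite{source}.

\begin{proposition}
\label{prp.ex}
If $f$ is odd and independent of $x$, then there are arbitrarily small
nonzero states with zero output. The sensor is not strategic, but it is
$]0,\frac14[$-strategic.
\end{proposition}

\begin{proof}
The closed span in $X$ of the functions $\sin(5k\pi x)$ consists of the
restrictions of the odd, continuous, $\frac25$-periodic functions. It is
invariant under $\Sa$, $\Pa$ and $f$, and its elements vanish at $\frac15$.
This gives the first two assertions. If $C\Pi_kg=0$ for all $k$, then $g$ belongs
to this span. If $g$ also vanishes outside $]0,\frac14[$, then
$g(x)=g(x+\frac25)=0$ for $0<x<\frac14$.
\end{proof}

We shall see in Section~\ref{sec:7} that the same sensor determines a generic
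state on all of $]0,1[$ when the nonlinearity is confined to $]0,\frac14[$.

% -----------------------------------------

\section{Continuation of the Laplace Transform}
\label{sec:4}

Fix $0<\delta<\min\{\pi/\alpha-\pi,\pi/4\}$ and let
$\Sigma=\{|\arg t|<\pi/2+\delta\}$.

\begin{lemma}
\label{lem.time}
Let $u_0\in\mathcal{B}$. Then $u$ is analytic on $]0,\infty[$. For some
$T\geq1$, the function $u(T+t)$ extends holomorphically to $\Sigma$, where it
is uniformly small and $O((1+|t|)^{-\alpha})$. The same $T$ and the same
bounds serve for all complex data near $u_0$ in $X$, and the dependence on the data is
holomorphic. If $0<\theta<\pi/\alpha-\pi/2$ and $\|u_0\|$ is small enough,
then $u$ itself is holomorphic for $|\arg t|<\theta$, with
$\|u(t)\|\lesssim\|u_0\|(1+|t|)^{-\alpha}$.
\end{lemma}

\begin{proof}
We first use the scaling argument of \cite{angenent}. For $\tau$ near $1$,
the function $v(t)=u(\tau t)$ solves
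$$
v(t)=\Sa(\tau t)u_0+\int_0^t\tau\Pa(\tau(t-y))f(v(y))\,dy,\qquad 0\leq t\leq T .
$$
The right-hand side is holomorphic in $(\tau,u_0,v)$, with values in
$C([0,T];X)$. Its derivative in $v$ is a weakly singular Volterra operator,
which has spectral radius zero. The implicit function theorem gives
analyticity in time, and holomorphic dependence on $u_0$ on $[0,T]$.

Next, $v(t)=u(T+t)$ solves $v=g+\Pa*f(v)$, where
$$
g(t)=\Sa(T+t)u_0+\int_0^T\Pa(T+t-y)f(u(y))\,dy .
$$
For $t\in\Sigma$ and $y\leq T$ we have $|t|+T-y\lesssim|T+t-y|$. By
\eqref{kernels}, $g$ is holomorphic and $O((1+|t|)^{-\alpha})$ on $\Sigma$.
The bound for $\Pa$ is integrable and $f(u(y))\to0$, so
$\sup_\Sigma\|g\|\to0$ as $T\to\infty$. Take $T$ large and convolve along
rays. Since $f$ vanishes to second order, the equation is a contraction on a
small ball of bounded holomorphic functions on $\Sigma$. Convolution with
$\Pa$ is also bounded for the norm $\sup(1+|t|)^\alpha\|v(t)\|$, so the
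iterates stay bounded in this norm. All this is stable under small complex
changes of $u_0$. For small data, the same contraction applies with $T=0$ in
the sector $|\arg t|<\theta$.
\end{proof}

We call a holomorphic function on a star-shaped part of the logarithmic
surface \emph{tame} if it is $O(|\xi|^{\alpha-1})$ on each closed bounded
sector, with vertex at the origin, contained in its domain. For a tame $g$
and a convergent series $h(y)=\sum_{m\geq1}h_my^m$, we set
$$
h_*g=\sum_{m\geq1}h_m\,g^{*m},
$$
with convolutions taken along the segment $[0,\xi]$. If
$\|g\|\leq M|\xi|^{\alpha-1}$, then
$\|g^{*m}\|\leq(M\Gamma(\alpha))^m|\xi|^{m\alpha-1}/\Gamma(m\alpha)$. Hence
$h_*g$ is tame. On a ray where $g$ grows at most exponentially, so does
$h_*g$, and the Laplace transform turns $h_*$ into composition with $h$.

\begin{lemma}
\label{lem.volt}
Let $Q$ (operator valued) and $b$ be holomorphic on a closed sector, bounded
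or not. Suppose that $\|Q\|\leq M$ and $\|b\|\leq M|\xi|^{\alpha-1}$, where
$M\geq1$. Then $\rho=Qf_*\rho+b$ has a unique tame solution, and
$$
\|\rho(\xi)\|\leq4M|\xi|^{\alpha-1}\exp\left(KM^{2/\alpha}|\xi|\right),
$$
with $K$ depending only on $\alpha$ and $f$. Holomorphic dependence on
parameters is preserved.
\end{lemma}

\begin{proof}
The function $k(y)=y^{\alpha-1}(1+y)^{-2}$ is decreasing and integrable, and
$k(y/2)\lesssim k(y)$. Therefore $k*k\lesssim k$. The weight
$k_\mu(y)=y^{\alpha-1}(1+\mu y)^{-2}e^{\mu y}$ then satisfies
$k_\mu*k_\mu\lesssim\mu^{-\alpha}k_\mu$ and $y^{\alpha-1}\leq2k_\mu(y)$. Use
the norm $\sup\|\rho(\xi)\|/k_\mu(|\xi|)$. The norm of $b$ is at most $2M$. On
the ball of radius $4M$, the map $\rho\mapsto Qf_*\rho$ has Lipschitz constant
at most $\frac12$ as soon as $M^2\mu^{-\alpha}$ is small. The contraction
principle gives existence, the bound and the dependence on parameters. On a
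bounded sector, any two tame solutions lie in such a ball for a larger $M$.
This gives uniqueness.
\end{proof}

Let $u_0\in\mathcal{B}$, and let $W$ and $F$ be the Laplace transforms of $u$
and $f(u)$. By Lemma~\ref{lem.time} they are tame for
$|\arg s|<\pi+\delta$, and
\begin{equation}
\label{lap}
W(s)=R(s)\left(s^{\alpha-1}u_0+F(s)\right).
\end{equation}
Write $\xi_\pm=\xi e^{\pm i\pi}$. We define $\rho$, for $|\arg\xi|<\delta$, by
the first of the relations
\begin{equation}
\label{jump}
W(\xi_-)-W(\xi_+)=2\pi i\,\rho(\xi),\qquad
F(\xi_-)-F(\xi_+)=2\pi i\,f_*\rho(\xi).
\end{equation}
To prove the second, note that the interval $[0,T]$ contributes an entire
function to $W$. Collapsing the inversion contour for $u(T+\cdot)$ onto the
negative axis, we obtain
\begin{equation}
\label{borel}
u(t)=\int_0^\infty e^{-t\xi}\rho(\xi)\,d\xi\quad(t>T),\qquad
\|e^{-T\xi}\rho(\xi)\|\lesssim|\xi|^{\alpha-1},
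\end{equation}
where the bound holds on closed subsectors. In the same way, $f(u(t))$ is the
Laplace transform of $(F(\xi_-)-F(\xi_+))/(2\pi i)$. It is also that of
$f_*\rho$, and \eqref{jump} follows. Combining \eqref{lap} and \eqref{jump}
gives
\begin{equation}
\label{volt}
\begin{gathered}
\rho=R(\xi_+)f_*\rho+b,\\
2\pi i\,b(\xi)=R(\xi_-)\left(\xi_-^{\alpha-1}u_0+F(\xi_-)\right)
-R(\xi_+)\left(\xi_+^{\alpha-1}u_0+F(\xi_-)\right).
\end{gathered}
\end{equation}

Put $r_1=\lambda_1^{1/\alpha}$. Let $\mathcal{D}$ be the set
$\{\arg s>-\pi-\delta\}$ without the half-lines
$$
|s|\geq r_1,\quad \arg s=(2j+1)\pi/\alpha+2\pi l,\qquad j,l=0,1,2,\ldots
$$

\begin{proposition}
\label{prp.cont}
The functions $W$ and $F$ have tame extensions to $\mathcal{D}$ that satisfy
\eqref{lap} and \eqref{jump}. They depend holomorphically on complex data near
$u_0$, with uniform bounds on each closed bounded sector.
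\end{proposition}

\begin{proof}
Suppose that $W$ and $F$ are known on $\mathcal{D}\cap\{\arg s<\Theta\}$. Let
$-\delta<\arg\xi<\Theta+\pi$ and $\xi_+\in\mathcal{D}$. Then
$\xi_-\in\mathcal{D}$, so the coefficients of \eqref{volt} are known on
$]0,\xi]$. Lemma~\ref{lem.volt} extends $\rho$ to these $\xi$. We define
$W(\xi_+)$ and $F(\xi_+)$ by \eqref{jump}, and \eqref{volt} then says that
\eqref{lap} holds at $\xi_+$. This replaces $\Theta$ by $\Theta+2\pi$, and we
conclude by induction.
\end{proof}

We shall work near the directions $\theta_l=\pi/\alpha+2\pi l$, $l\geq-1$. Set
$$
W_l(\xi)=W(\xi e^{i\theta_l}),\qquad F_l(\xi)=F(\xi e^{i\theta_l}),\qquad
\rho_l(\xi)=e^{i(\theta_l-\pi)}\rho(\xi e^{i(\theta_l-\pi)}),
$$
the last one for $l\geq0$. With $\zeta=e^{2\pi i\alpha}$ and
$\kappa=e^{i\pi/\alpha}/(2\pi i)$, relations \eqref{lap} and \eqref{jump}
become
\begin{gather}
\label{sheet1}
W_l=A^{-1}\left(\zeta^l\xi^\alpha W_l+F_l+(\xi e^{i\theta_l})^{\alpha-1}u_0\right),\\
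\label{sheet2}
\rho_l=\kappa(W_l-W_{l-1}),\qquad f_*\rho_l=\kappa(F_l-F_{l-1}).
\end{gather}
The functions $W_{-1}$ and $F_{-1}$ are tame in a full sector around the
positive axis.

\begin{definition}
The first singularity $r(u_0)$ is the largest $r\in[r_1,\infty]$ such that
$W_0$ extends holomorphically across $]0,r[$.
\end{definition}

\begin{remark}
\label{rk.slit}
For every $l\geq0$, the functions $W_l$ and $F_l$ are tame in a narrow sector
around the positive axis, slit along $[r(u_0),\infty[$. For $l=0$ this follows
from \eqref{sheet2}. For $l\geq1$ we have $\zeta^l\neq1$, so $R$ is regular
near the direction $\theta_l$, and the induction of
Proposition~\ref{prp.cont} applies.
\end{remark}

We now describe $\rho$ near the origin. Let
$\mathcal{E}=\{k\alpha+j: k\geq1,\ j\geq0\}$, with $k$ and $j$ integers. This
set is discrete, is closed under addition and contains no integer. Each of its
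elements determines $k$ and $j$.

\begin{lemma}
\label{lem.exp}
There is a formal series $\fu=\sum_{\beta\in\mathcal{E}}a_\beta t^{-\beta}$,
with $a_\beta\in X$, such that
$$
\rho(\xi)\sim\sum_{\beta\in\mathcal{E}}a_\beta\frac{\xi^{\beta-1}}{\Gamma(\beta)}
$$
as $\xi\to0$ on each ray with $\arg\xi\geq0$. If the series of two solutions
of \eqref{sys} satisfy $f(\fu)=f(\fv)$, then
\begin{equation}
\label{row}
\Gamma(1-k\alpha)(a_{k\alpha}-\tilde a_{k\alpha})
=(-1)^{k-1}A^{-k}(u_0-\tilde u_0),\qquad k\geq1 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that
$u(t)=\sum_{\beta<m\alpha}a_\beta t^{-\beta}+O(|t|^{-m\alpha})$ on closed
subsectors of $T+\Sigma$. This holds for $m=1$. Put $\sigma=(m+1)\alpha$. Then
$f(u(t))=\sum_{\beta<\sigma}b_\beta t^{-\beta}+O(|t|^{-\sigma})$, where the
$b_\beta$ are obtained by formal substitution. The integral
$\int_T^\infty e^{-st}t^{-\beta}dt$ equals $\Gamma(1-\beta)s^{\beta-1}$ plus
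an entire function. In the integral of the remainder, we subtract from
$e^{-st}$ its Taylor terms of degree less than $\sigma-1$. Since
$\sigma\notin\mathbb{Z}$, we get
\begin{equation}
\label{Fexp}
F(s)=\sum_{\beta<\sigma}\Gamma(1-\beta)b_\beta s^{\beta-1}
+\text{polynomial}+O(|s|^{\sigma-1})
\end{equation}
on closed subsectors of $|\arg s|<\pi+\delta$. Insert this and the Neumann
series of $R$ in \eqref{lap}. Then $W$ has an expansion of the same form, and
we call its coefficients $\Gamma(1-\beta)a_\beta$. The jump \eqref{jump}
removes the polynomial and sends $\Gamma(1-\beta)s^{\beta-1}$ to
$\xi^{\beta-1}/\Gamma(\beta)$. Watson's lemma, applied to \eqref{borel} along
rotated rays, gives the assumption for $m+1$.

To reach the other rays, subtract from $W$ its terms of order lower than
$s^{\sigma-1}$, and multiply by $s^{1-\alpha}$. The result is bounded for
$|s|\leq r_1/2$, $0\leq\arg s\leq\Theta$, and is $O(|s|^{m\alpha})$ for
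$\arg s=0$. By the Phragm\'en--Lindel\"of principle in the variable $\log s$,
it is $O(|s|^{m\alpha(1-\arg s/\Theta)})$. As $m$ and $\Theta$ are arbitrary,
the expansion holds on every ray with $\arg s\geq0$.

If $f(\fu)=f(\fv)$, then by \eqref{Fexp} the expansion of $F-\tilde F$ has
only nonnegative integer powers. Comparing the coefficients of
$s^{k\alpha-1}$ in \eqref{lap} gives \eqref{row}.
\end{proof}

The next lemma turns formal identities into true ones. Its last step is
Ilyashenko's argument for Dulac maps \cite{ilyashenko}.

\begin{lemma}
\label{lem.quasi}
Consider two solutions with data in their basins, possibly with different
nonlinearities. Let $x\in\Omega$, and let $h$ and $\tilde h$ be convergent
scalar series without constant term. If $h(\fu(x))=\tilde h(\fv(x))$, then
$h_*\rho(x)=\tilde h_*\tilde\rho(x)$ as functions of $\xi$.
\end{lemma}

\begin{proof}
For $\varrho\leq r_1/2$, let $M_l$ be the supremum of
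$|s|^{1-\alpha}\|F(s)\|$ over $|s|\leq\varrho$, $|\arg s-2\pi l|\leq\pi$. We
have $M_0\leq M$, with $M$ independent of $\varrho$. Moreover, $R$ is bounded
for $|s|\leq r_1/2$, uniformly in $\arg s$. As long as $M_l\leq M+1$,
Lemma~\ref{lem.volt} and \eqref{volt} give
$$
\|\rho\|\leq K|\xi|^{\alpha-1},\quad \|f_*\rho\|\leq K|\xi|^{2\alpha-1}
\qquad(|\xi|\leq\varrho,\ 2\pi l\leq\arg\xi\leq2\pi(l+1)),
$$
with $K$ independent of $l$ and $\varrho$. By \eqref{jump},
$M_{l+1}\leq M_l+2\pi K\varrho^\alpha$. Since $\rho$ is real on the positive
axis, it extends by reflection to negative arguments. Hence
$\|\rho\|\lesssim|\xi|^{\alpha-1}$ on a domain
$|\xi|^\alpha(1+|\arg\xi|)<c$, and likewise for $\tilde\rho$.

The function $\xi\,(h_*\rho(x)-\tilde h_*\tilde\rho(x))$ is therefore bounded
on this domain. By Lemma~\ref{lem.exp}, it is $O(\xi^m)$ on the positive axis
for every $m$. For large $K$, the map $\xi=\exp(-w-K\sqrt{1+w})$ sends
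$\re w>0$ into the domain. We obtain a bounded holomorphic function on a
half-plane that decays faster than every exponential on the real axis. Such a
function is zero.
\end{proof}

% -----------------------------------------

\section{Existence of the First Singularity}
\label{sec:5}

In the linear case, $W_0$ has a pole at $\lambda_k^{1/\alpha}$ whenever
$\Pi_ku_0\neq0$. We show that, for small or generic data, the nonlinearity
cannot cancel all these singularities. Put
$$
H(\xi)=s^{1-\alpha}W(s)=(A-\xi^\alpha)^{-1}\left(u_0+s^{1-\alpha}F(s)\right),
\qquad s=\xi e^{i\pi/\alpha}.
$$
For small $u_0$, Lemma~\ref{lem.time} gives
\begin{equation}
\label{Fsmall}
\|F(s)\|\lesssim\|u_0\|_Y^2\,|s|^{\alpha-1}(1+|s|)^{-\alpha}
\end{equation}
for $|\arg s|\leq\pi/\alpha-\delta$. This range contains the directions within
$\delta$ of $\theta_{-1}$.

By $(\mathcal{P}_1)$, Lemma~\ref{lem.volt} applies to \eqref{volt} on the rays
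$\arg\xi_+=\pi/\alpha\pm\eta$ with $M=K\eta^{-\nu}$. With $N=2\nu/\alpha$, it
follows that
\begin{equation}
\label{growth}
\|H(\xi)\|\leq\exp\left(K(1+|\xi|)\,|\arg\xi|^{-N}\right),\qquad
0<|\arg\xi|\leq\delta .
\end{equation}
For small $u_0$ this holds for all $|\xi|$, because of \eqref{Fsmall}. For
general $u_0\in\mathcal{B}$ it holds for bounded $|\xi|$, uniformly for
complex data near $u_0$.

We absorb this growth with a multiplier, as in the classical theorems of
Carleman and Levinson type. For $\varrho\geq r_1$ and
$\vartheta=\min\{\delta,\pi/(3N+3)\}$, consider the rhombus and the function
$$
\mathcal{Q}_\varrho=\{|\arg\xi|\leq\vartheta,\ |\arg(\varrho-\xi)|\leq\vartheta\},
\qquad
\chi_\varrho(\xi)=\exp\left(-\varrho\,(1-\xi/\varrho)^{-N-1}\right).
$$
With $y=|1-\xi/\varrho|$, we have
$|\chi_\varrho|\leq\exp(-\frac12\varrho y^{-N-1})$ on $\mathcal{Q}_\varrho$,
and $|\arg\xi|\geq cy$ on its boundary. So \eqref{growth} implies, with the
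same uniformity,
\begin{equation}
\label{rhombus}
\|\chi_\varrho H\|\leq e^{K\varrho}\quad\text{on }
\partial\mathcal{Q}_\varrho\setminus\{0,\varrho\}.
\end{equation}

\begin{proposition}
\label{prp.small}
There is $\varepsilon_0>0$ such that $0<\|u_0\|_Y<\varepsilon_0$ implies
$u_0\in\mathcal{B}$ and $r(u_0)<\infty$.
\end{proposition}

\begin{proof}
Small states belong to $\mathcal{B}$ by Lemma~\ref{lem.time}. We first show
that \eqref{Fsmall} also holds for $\arg s=\pi/\alpha+\delta$. Consider
\eqref{volt} with $\xi_+$ on this ray. We have
$s^{\alpha-1}R(s)=s^{-1}(I-AR(s))$ and $\xi_+^{-1}=\xi_-^{-1}$. Hence
\eqref{moment} and \eqref{Fsmall} give
$$
\|b(\xi)\|\lesssim\|u_0\|_Y\,k(|\xi|),\qquad
k(y)=y^{\alpha-1}(1+y)^{-\alpha-\alpha\gamma}.
$$
As in Lemma~\ref{lem.volt}, $k*k\lesssim k$. For small $\|u_0\|_Y$, a
contraction with the weight $k$ yields $\|\rho\|\lesssim\|u_0\|_Yk$ and
$\|f_*\rho\|\lesssim\|u_0\|_Y^2k$. The claim follows from \eqref{jump}.

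Now suppose that $r(u_0)=\infty$. Then $H$ is holomorphic in
$|\arg\xi|\leq\delta$, and is bounded near $0$ and on both edges. It also
satisfies $\|H(\xi)\|\leq e^{K|\xi|}$ for large $|\xi|$. For
$|\arg\xi|\geq\vartheta$ this is \eqref{growth}. For $|\arg\xi|\leq\vartheta$
it follows from \eqref{rhombus} and the maximum principle with
$\varrho=4|\xi|$, since $|\chi_\varrho(\xi)|\geq e^{-K\varrho}$. By the
Phragm\'en--Lindel\"of principle, $H$ is bounded in the sector.

In the variable $w=s^\alpha$, this sector is $|\arg w-\pi|\leq\alpha\delta$.
Let $\Lambda$ be its boundary, oriented upwards. Cauchy's theorem gives
$\int_\Lambda e^{\tau w}H\,dw=0$ for $\tau>0$, that is,
$$
e^{-\tau A}u_0=-\frac1{2\pi i}\int_\Lambda e^{\tau w}(w+A)^{-1}s^{1-\alpha}F(s)\,dw .
$$
We apply $A^\gamma$, use \eqref{moment} and \eqref{Fsmall} on both edges, and
let $\tau\to0$:
$$
\|u_0\|_Y\lesssim\|u_0\|_Y^2\int_0^\infty(1+y)^{\gamma-2}\,dy\lesssim\|u_0\|_Y^2 .
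$$
The constant does not depend on $u_0$. For small $\varepsilon_0$, this forces
$u_0=0$.
\end{proof}

\begin{proposition}
\label{prp.generic}
For each $k\geq1$ there is a real analytic map $\Psi_k:\mathcal{B}\to X$ such
that $\Psi_k(u_0)\neq0$ implies $r(u_0)^\alpha<\lambda_{k+1}$. Its derivative
at $0$ is a nonzero multiple of $\Pi_k$.
\end{proposition}

\begin{proof}
Choose $\varrho$ with $\lambda_k<\varrho^\alpha<\lambda_{k+1}$, and set
$$
\Psi_k(u_0)=\Pi_k\oint_{\partial\mathcal{Q}_\varrho}\chi_\varrho(\xi)H(\xi)\,d\xi .
$$
This map is analytic by Proposition~\ref{prp.cont} and \eqref{rhombus}. It
vanishes when $r(u_0)>\varrho$, by Cauchy's theorem. The derivative of $F$ with
respect to the data at $u_0=0$ vanishes for $s>0$, hence on all of
$\mathcal{D}$. Therefore
$$
\Psi_k'(0)=\oint_{\partial\mathcal{Q}_\varrho}
\frac{\chi_\varrho(\xi)}{\lambda_k-\xi^\alpha}\,d\xi\ \Pi_k .
$$
The integrand has one simple pole inside the rhombus, with nonzero residue.
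\end{proof}

% -----------------------------------------

\section{Observability of the Semilinear System}
\label{sec:6}

We measure a singularity by a truncated Stokes jump (compare \cite{sauzin}).
Fix $0<r<\infty$ and $0<\eta\leq\frac1{10}$. Let $g$ be tame in a sector
slightly wider than $|\arg\xi|\leq\eta$, slit along $[r,\infty[$. We define
the entire functions
$$
\mathcal{L}^\pm g(t)=\int_0^{2re^{\pm i\eta}}e^{-t\xi}g(\xi)\,d\xi,\qquad
\Delta g(t)=e^{rt}\left(\mathcal{L}^+g(t)-\mathcal{L}^-g(t)\right),
$$
and study them as $t\to\infty$ in
$\mathcal{T}=\{|t|\geq1,\ |\arg t|\leq\pi/4\}$. A term is \emph{negligible} if
it is $O(e^{-c|t|})$ for some $c>0$. The sign $\simeq$ means equality up to a
negligible term.

\begin{lemma}
\label{lem.delta}
The following assertions hold.
\begin{enumerate}
\item $\Delta g(t)=O(e^{\varepsilon|t|})$ for every $\varepsilon>0$.
\item If $g$ is holomorphic across the slit, then $\Delta g\simeq0$. If
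$\Delta g$ is negligible on the real axis, then $g$ extends holomorphically to
a neighborhood of $r$.
\item $\Delta(h_*g)\simeq h'(\mathcal{L}^+g)\,\Delta g$ for every convergent
series $h$ with $h(0)=0$.
\item $\displaystyle\Delta(\xi^\alpha g)(t)-r^\alpha\Delta g(t)
=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty
e^{-ry}\,\frac{\Delta g(t)-\Delta g(t+y)}{y^{1+\alpha}}\,dy$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0<\varepsilon<r$, let $\Lambda_\varepsilon$ be the broken line through
$2re^{-i\eta}$, $r-\varepsilon$ and $2re^{i\eta}$. By Cauchy's theorem,
$$
\Delta g(t)=\int_{\Lambda_\varepsilon}e^{-t(\xi-r)}g(\xi)\,d\xi .
$$
For $t\in\mathcal{T}$ we have $\re(2re^{\pm i\eta}t)\geq\frac32r\re t$. This
gives assertion 1. If $g$ is holomorphic across the slit, we replace the path
by the vertical segment with the same endpoints, and get $\Delta g\simeq0$.

Suppose that $\Delta g(t)=O(e^{-ct})$ for real $t$. For $\re w<r/2$,
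$$
\int_{\Lambda_{r/2}}\frac{g(\xi)}{\xi-w}\,d\xi
=\int_0^\infty e^{t(w-r)}\Delta g(t)\,dt ,
$$
and the right-hand side is holomorphic for $\re w<r+c$. On crossing
$\Lambda_{r/2}$, the continuation of the left-hand side equals the same Cauchy
integral plus $2\pi i\,g(w)$. The Cauchy integral is holomorphic in the open
triangle spanned by $\Lambda_{r/2}$, which contains $r$. Hence $g$ extends to
a neighborhood of $r$.

For assertion 3, extend $g$ by zero beyond $|\xi|=2r$ on the ray
$\arg\xi=\pm\eta$. This does not change $h_*g$ for $|\xi|\leq2r$, so
$$
\mathcal{L}^\pm h_*g=h(\mathcal{L}^\pm g)+O\big(e^{-\frac32r\re t}\big).
$$
Now use Taylor's formula. We have $\mathcal{L}^\pm g\to0$, and the quadratic
remainder contributes $O(\|e^{-rt}(\Delta g)^2\|)$, which is negligible.
Assertion 4 follows from the identity
$$
\xi^\alpha-r^\alpha=\frac{\alpha}{\Gamma(1-\alpha)}
\int_0^\infty(e^{-ry}-e^{-\xi y})\,y^{-1-\alpha}\,dy,\qquad \re\xi>0 .
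$$
\end{proof}

The next proposition is the central step. It compares two pairs $(f,u_0)$ and
$(\tilde f,\tilde u_0)$. Both nonlinearities satisfy $(\mathcal{H}_2)$ with
the same $\omega$, and each state lies in the corresponding basin. Objects
attached to the second pair carry a tilde.

\begin{proposition}
\label{prp.key}
Suppose that the two outputs agree on an interval, that the sensors are
$\omega$-strategic, that $r(u_0)<\infty$, and that $C$ is injective on
$\operatorname{Ker}(A-\lambda)$ for every $\lambda\leq r(u_0)^\alpha$. Then
\begin{equation}
\label{formal}
f'(\fu)=\tilde f'(\fv).
\end{equation}
Moreover, let $\Delta$ be defined with $r=\min\{r(u_0),r(\tilde u_0)\}$ and a
small $\eta$. Then there are an eigenfunction $\varphi$ with $C\varphi\neq0$,
points $t_\varepsilon\to\infty$ in $\mathcal{T}$, and numbers
$J_\varepsilon\geq e^{-\varepsilon|t_\varepsilon|}$ such that, along a
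sequence $\varepsilon\to0$,
\begin{equation}
\label{same}
\frac{\Delta\rho_0(t_\varepsilon)}{J_\varepsilon}\to\kappa\varphi,\qquad
\frac{\Delta\tilde\rho_0(t_\varepsilon)}{J_\varepsilon}\to\kappa\varphi .
\end{equation}
\end{proposition}

\begin{proof}
By analyticity, the outputs agree for all $t>0$. Hence $CW=C\tilde W$ on the
connected set $\mathcal{D}$. Put $\lambda=r^\alpha$. If \eqref{formal} fails,
let $d\,t^{-\beta}$ be the first nonzero term of $f'(\fu)-\tilde f'(\fv)$. If
it holds, put $d=0$ and $\beta=\alpha$. In both cases $\beta=k\alpha+j$ with
$k\geq1$, and $d\in X$ vanishes outside $\omega$.

\emph{Step 1: the relations between the sheets.} Fix $L\geq1$. By
Remark~\ref{rk.slit}, we can choose $\eta$ so that $S_l=\Delta W_l$ and
$G_l=\Delta F_l$ are defined for $-1\leq l\leq L$, for both pairs. Let
$q_l=f'(\mathcal{L}^+\rho_l)$. From \eqref{sheet2} and Lemma~\ref{lem.delta},
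\begin{equation}
\label{Gl}
S_{-1}\simeq0,\qquad G_l\simeq\sum_{m=0}^lq_m(S_m-S_{m-1}).
\end{equation}
By Lemma~\ref{lem.exp} and Watson's lemma,
\begin{equation}
\label{watson}
\mathcal{L}^+\rho_l(t)\sim\sum_{\sigma\in\mathcal{E}}
a_\sigma e^{i\sigma(\theta_l-\pi)}t^{-\sigma}.
\end{equation}
Consequently, with $\mu=e^{i\beta(\theta_0-\pi)}$,
\begin{equation}
\label{ql}
q_l\to0,\qquad\tilde q_l\to0,\qquad
t^\beta(q_l-\tilde q_l)\to\mu\,\zeta^{kl}d .
\end{equation}

\emph{Step 2: the choice of times.} On $\mathcal{T}$, set
$$
J(t)=\sum_{l=0}^L\left(\|S_l(t)\|+|t|^\beta\|S_l(t)-\tilde S_l(t)\|\right).
$$
Let $\varepsilon>0$. By Lemma~\ref{lem.delta},
$J(t)\leq K_\varepsilon e^{\varepsilon|t|/20}$. One of $W_0$ and $\tilde W_0$ is
singular at $r$, and $J$ dominates both $\|S_0\|$ and $\|\tilde S_0\|$. The same
lemma therefore gives arbitrarily large real $\tau$ with
$J(\tau)\geq e^{-\varepsilon\tau/20}$. Let $t_\varepsilon$ maximize
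$J(t)e^{-\varepsilon|t-\tau|}$ on $\mathcal{T}$, and put
$J_\varepsilon=J(t_\varepsilon)$. The two bounds on $J$ imply
$$
19\,|t_\varepsilon-\tau|\leq2\tau+20\varepsilon^{-1}\log K_\varepsilon .
$$
We take $\tau\geq8/\varepsilon$ so large that
$|t_\varepsilon-\tau|\leq\tau/8$. Then
\begin{equation}
\label{peak}
J_\varepsilon\geq e^{-\varepsilon|t_\varepsilon|},\qquad
J(t)\leq J_\varepsilon e^{\varepsilon|t-t_\varepsilon|}\quad(t\in\mathcal{T}).
\end{equation}
In particular, a negligible term evaluated at $t_\varepsilon$ is
$o(J_\varepsilon)$ as $\varepsilon\to0$, even after multiplication by a power
of $t_\varepsilon$.

For $y\geq0$ and small $\varepsilon$, the disc with center $t_\varepsilon+y$
and radius $1/\varepsilon$ lies in $\mathcal{T}$, and
$|t|\geq|t_\varepsilon|/2$ on it. Cauchy's estimate and \eqref{peak} give
$$
\|S_l'(t_\varepsilon+y)\|
+|t_\varepsilon|^\beta\|(S_l-\tilde S_l)'(t_\varepsilon+y)\|
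\lesssim\varepsilon J_\varepsilon e^{\varepsilon y}.
$$
We apply $\Delta$ to \eqref{sheet1} and use this bound in assertion 4 of
Lemma~\ref{lem.delta}. At $t=t_\varepsilon$, we obtain
\begin{align}
\label{lim1}
(I-\zeta^l\lambda A^{-1})S_l&=A^{-1}G_l+o(J_\varepsilon),\\
\label{lim2}
(I-\zeta^l\lambda A^{-1})\,t^\beta(S_l-\tilde S_l)
&=A^{-1}t^\beta(G_l-\tilde G_l)+o(J_\varepsilon).
\end{align}

\emph{Step 3: passage to the limit.} All functions are now evaluated at
$t_\varepsilon$. By \eqref{Gl} and \eqref{ql}, $G_l=o(J_\varepsilon)$. Since
$A^{-1}$ is compact, \eqref{lim1} shows that $S_l/J_\varepsilon$ converges in
$X$, along a sequence, to an element of
$\operatorname{Ker}(A-\zeta^l\lambda)$. We call this limit $\varphi$ for
$l=0$. For $l\geq1$ it is zero, because $\zeta^l\neq1$.

Subtracting the two versions of \eqref{Gl} gives
$$
G_l-\tilde G_l\simeq\sum_{m=0}^l(q_m-\tilde q_m)(S_m-S_{m-1})
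+\sum_{m=0}^l\tilde q_m\left((S_m-\tilde S_m)-(S_{m-1}-\tilde S_{m-1})\right).
$$
Multiply by $t^\beta/J_\varepsilon$ and use \eqref{ql}. The second sum tends to
zero. In the first, only the terms $m=0$ and $m=1$ survive, with limits
$\mu d\varphi$ and $-\mu\zeta^kd\varphi$. By \eqref{lim2} and compactness,
$t^\beta(S_l-\tilde S_l)/J_\varepsilon$ converges along a subsequence to some
$v_l$, and
\begin{equation}
\label{limit}
(A-\lambda)v_0=\mu\,d\varphi,\qquad
(A-\zeta^l\lambda)v_l=\mu(1-\zeta^k)\,d\varphi\quad(1\leq l\leq L).
\end{equation}
The equality of the outputs and the normalization give
$$
Cv_l=0\quad(0\leq l\leq L),\qquad \|\varphi\|+\sum_{l=0}^L\|v_l\|=1 .
$$
Suppose that $\varphi=0$. Then $v_l=0$ for $l\geq1$, and $v_0$ is a nonzero
element of $\operatorname{Ker}(A-\lambda)$ with $Cv_0=0$. This is excluded by
hypothesis. Hence $\varphi$ is an eigenfunction and $C\varphi\neq0$. Since
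$S_0-\tilde S_0=o(J_\varepsilon)$, relation \eqref{sheet2} gives \eqref{same}.

\emph{Step 4: the use of all sheets.} As $\zeta^k\neq1$, we have shown that
$$
\left\{\phi\in\operatorname{Ker}(A-\lambda):\
C(A-\zeta^l\lambda)^{-1}(d\phi)=0,\ 1\leq l\leq L\right\}\neq\{0\}
$$
for every $L$. These finite dimensional spaces decrease with $L$, so they have
a common element $\phi\neq0$. The meromorphic function $C(A-w)^{-1}(d\phi)$
vanishes on a dense subset of the circle $|w|=\lambda$, hence identically. The
product $d\phi$ vanishes outside $\omega$, and the sensors are
$\omega$-strategic. Thus $d\phi=0$, and $d=0$ by $(\mathcal{P}_2)$. This
proves \eqref{formal}.
\end{proof}

Identity \eqref{formal} alone may leave an ambiguity, for example a sign when
$f$ is odd. It is removed by \eqref{same}. When $f(x,\cdot)\neq0$, we write
$$
\partial_yf(x,y)=a\,\psi(y)^m,\qquad a\neq0,\quad m\geq1,\quad\psi(y)=y+O(y^2),
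$$
with $\psi$ analytic near $0$. The triple $(a,m,\psi)$ is unique and depends on
$x$.

\begin{lemma}
\label{lem.point}
In the situation of Proposition~\ref{prp.key}, let $\varphi(x)\neq0$ and
$f(x,\cdot)\neq0$. Then $\fu(x)\neq0$, $\tilde f(x,\cdot)\neq0$,
$(a,m)=(\tilde a,\tilde m)$ and $\psi(\fu(x))=\tilde\psi(\fv(x))$.
\end{lemma}

\begin{proof}
If $\fu(x)=0$, then $\rho(x)=0$ by Lemma~\ref{lem.quasi}, which contradicts
\eqref{same}. Likewise $\fv(x)\neq0$. Put $h=\partial_yf(x,\cdot)$ and
$\tilde h=\partial_y\tilde f(x,\cdot)$. By \eqref{formal},
\begin{equation}
\label{hh}
h(\fu(x))=\tilde h(\fv(x))\neq0,
\end{equation}
so $\tilde h\neq0$. Lemma~\ref{lem.quasi} gives
$h_*\rho_0(x)=\tilde h_*\tilde\rho_0(x)$. With $U=\mathcal{L}^+\rho_0(x)$,
Lemma~\ref{lem.delta} then yields
$$
h'(U)\,\Delta\rho_0(x)\simeq\tilde h'(\tilde U)\,\Delta\tilde\rho_0(x).
$$
By \eqref{watson}, both $h'(U)$ and $\tilde h'(\tilde U)$ are asymptotic to
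nonzero multiples of powers of $t$. So \eqref{same} implies
$h'(U)/\tilde h'(\tilde U)\to1$ along $t_\varepsilon$. Also,
$h(U)/\tilde h(\tilde U)\to1$ by \eqref{hh}. Since $yh'(y)/h(y)\to m$ as
$y\to0$, it follows that $U/\tilde U\to m/\tilde m$ along $t_\varepsilon$.

Thus $\fu(x)$ and $\fv(x)$ have the same leading exponent, and \eqref{hh}
forces $m=\tilde m$. They then have the same leading term, and \eqref{hh}
forces $a=\tilde a$. Finally, $\psi(\fu(x))$ and $\tilde\psi(\fv(x))$ have the
same $m$-th power and the same leading term, so they are equal.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{th.main}
Assume $(\mathcal{H}_1)$ and $(\mathcal{H}_2)$.
\begin{enumerate}
\item If the sensors are strategic, then every state with
$0<\|u_0\|_Y<\varepsilon_0$ is observable, where $\varepsilon_0>0$ does not
depend on the sensors. In particular, the output on any interval is an
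injective function of $u_0$ on the ball $\|u_0\|_Y<\varepsilon_0$.
\item If the sensors are $\omega$-strategic and $C\varphi_1\neq0$, in
particular if they are strategic, then the observable states contain an open
dense subset of $\mathcal{B}_0$.
\item Let the sensors be strategic, let $g\in Y\setminus\{0\}$, and let
$I\ni0$ be an open interval with $Ig\subset\mathcal{B}$. Then $\sigma g$ is
observable for all $\sigma\in I$ outside a discrete subset of $I$.
\end{enumerate}
If $f$ is dissipative, then $\mathcal{B}_0=Y$ and one can take $I=\mathbb{R}$.
\end{theorem}

\begin{proof}
We first show that $u_0$ is observable whenever it satisfies the hypotheses of
Proposition~\ref{prp.key}. Let $\tilde u_0\in\mathcal{B}$ have the same output
on an interval, and take $\tilde f=f$. The set
$O=\{x\in\Omega:f(x,\cdot)\neq0\}$ is open and nonempty. Since $\psi$ is
invertible near $0$, Lemma~\ref{lem.point} gives $\fu(x)=\fv(x)$ at each
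$x\in O$ with $\varphi(x)\neq0$. By $(\mathcal{P}_2)$ and the continuity of the
coefficients, this holds on all of $O$. Hence $f(\fu)=f(\fv)$ on $\Omega$.

By \eqref{row}, $A^{-k}(u_0-\tilde u_0)$ vanishes on $O$ for every $k\geq1$. So
does $(w+A)^{-1}(u_0-\tilde u_0)$, first for small $w$ and then by
continuation. Its residues $\Pi_k(u_0-\tilde u_0)$ vanish on $O$, hence on
$\Omega$ by $(\mathcal{P}_2)$. Therefore $u_0=\tilde u_0$.

For strategic sensors, the hypotheses reduce to $r(u_0)<\infty$. Assertion 1
thus follows from Proposition~\ref{prp.small}. For assertion 2, the analytic
map $\Psi_1$ of Proposition~\ref{prp.generic} is not identically zero on the
connected set $\mathcal{B}_0$. It is therefore nonzero on an open dense
subset. There $r(u_0)^\alpha<\lambda_2$, and the injectivity condition is just
$C\varphi_1\neq0$. For assertion 3, choose $k$ with $\Pi_kg\neq0$. The analytic
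function $\sigma\mapsto\Psi_k(\sigma g)$ has a nonzero derivative at $0$, so
its zeros in $I$ are isolated. The last statement is Remark~\ref{rk.diss}.
\end{proof}

With pointwise sensors, the same measurements also identify the nonlinearity.

\begin{theorem}
\label{th.joint}
Assume $(\mathcal{H}_1)$, and let the sensors be pointwise and strategic. Let
$f$ and $\tilde f$ be independent of $x$ and satisfy $(\mathcal{H}_2)$ with
$\omega=\Omega$, and let $u_0$ and $\tilde u_0$ lie in their respective
basins. Suppose that $r(u_0)<\infty$, as is the case for small nonzero states
and on an open dense subset of $\mathcal{B}_0$. If the outputs agree on an
interval, then $f=\tilde f$ and $u_0=\tilde u_0$.
\end{theorem}

\begin{proof}
Proposition~\ref{prp.key} applies. Since $C\varphi\neq0$, there is a sensor
location $x$ with $\varphi(x)\neq0$. Equality of the outputs gives
$\fu(x)=\fv(x)$. By Lemma~\ref{lem.point}, $(a,m)=(\tilde a,\tilde m)$ and
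$(\psi-\tilde\psi)(\fu(x))=0$, with $\fu(x)\neq0$. Hence $\psi=\tilde\psi$, so
$f=\tilde f$ near $0$, and on $\mathbb{R}$ by analyticity. The proof of
Theorem~\ref{th.main} now gives $u_0=\tilde u_0$.
\end{proof}

% -----------------------------------------

\section{Applications}
\label{sec:7}

In all the examples, $\alpha\in\,]0,1[$ is irrational.

\subsection{Zonal Sensors}

Let $\Omega=]0,1[\times]0,\ell[$ with $\ell^2$ irrational. Consider the
time-fractional Allen--Cahn equation
$$
{}^{C}\mathcal{D}_{0^+}^{\alpha}u=\partial_{x_1}^2u+\partial_{x_2}^2u+au-u^3,
\qquad a<\pi^2(1+\ell^{-2}),
$$
with Dirichlet conditions. Let the output be the mean of $u$ over
$]0,d_1[\times]0,\ell d_2[$, where $d_1,d_2\in\,]0,1[$ are irrational. The
eigenvalues are simple. The mean of $\sin(j\pi x_1)\sin(k\pi x_2/\ell)$ is a
nonzero multiple of $(1-\cos j\pi d_1)(1-\cos k\pi d_2)$, which is not zero.
The sensor is therefore strategic. By Theorem~\ref{th.main}, this single
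signal distinguishes every small nonzero state, and every state of an open
dense subset of $Y$, from all other states of $Y$.

\subsection{Pointwise Sensors}

For $A=-\partial_x^2$ on $]0,1[$, a sensor at an irrational point is strategic.
By Theorem~\ref{th.joint}, one time trace of a small nonzero solution then
determines both its initial state and a space-independent nonlinearity.

The last two examples violate the rank condition. In both, $A$ is minus the
Dirichlet Laplacian and $f(x,y)=-V(x)y^3$, where $V\in C(\overline\Omega)$ is
nonnegative, not identically zero, and zero outside $\omega$.

\begin{proposition}
In each of the following cases, no state is determined by the output of the
linear system, whereas the observable states of the semilinear system contain
an open dense subset of $Y$:
\begin{enumerate}
\item $\Omega=]0,1[$, $\omega=]0,\frac14[$, and one sensor is placed at
$\frac15$;
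\item $\Omega$ is the unit disc, $\omega$ is its upper half, and one sensor is
placed at $(b,0)$, where $b\in\,]0,1[$ avoids a certain countable set.
\end{enumerate}
\end{proposition}

\begin{proof}
In both cases some eigenfunction vanishes at the sensor, and adding it to a
state does not change the linear output. Also, $C\varphi_1\neq0$ and $f$ is
dissipative. By Theorem~\ref{th.main}, it remains to check that the sensor is
$\omega$-strategic. In the first case this is Proposition~\ref{prp.ex}.

In the disc, each eigenspace is spanned by the functions
$J_m(j_{m,k}|x|)e^{\pm im\theta}$, where $j_{m,k}$ is a positive zero of the
Bessel function $J_m$. Indeed, these zeros are distinct for distinct $m\geq0$
\cite[\S15.28]{watson}. Choose $b$ with $J_m(j_{m,k}b)\neq0$ for all $m$ and
$k$. If all spectral projections of $g$ vanish at $(b,0)$, then $g$ is odd in
$x_2$. If $g$ also vanishes outside $\omega$, then $g=0$.
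\end{proof}

In the second case, one sensor suffices although the eigenvalues with
$m\geq1$ are double. In both cases, nothing is assumed about the support of
the state.

% -----------------------------------------

\section{Conclusion}
\label{sec:8}

For irrational orders and analytic nonlinearities, strategic sensors remain
effective for the semilinear Caputo system. Within the basin of a linearly
stable equilibrium, they determine all small nonzero states and generic states
of the component $\mathcal{B}_0$. Regional strategic sensors acquire a global
role: if the subregion contains the support of the nonlinearity and the first
eigenfunction is detected, they determine these generic states everywhere.

Three questions remain open. We do not know whether a large nonzero state can
have $r(u_0)=\infty$. If it cannot, then strategic sensors determine every
state of the basin. For rational $\alpha$, the points $\zeta^l\lambda$ form a
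finite set and our argument gives no conclusion. Finally, the theorems concern
uniqueness only. Stability estimates and a reconstruction algorithm would
require a quantitative form of Proposition~\ref{prp.key}.

% -----------------------------------------

\end{document}
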